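# A Short Proof of Bootstrap Refinements for Generalized Empirical Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short, self-contained proof of the theorem of Lee (2016) that the iid bootstrap, without recentering, refines $t$ and Wald tests based on the empirical likelihood, exponential tilting, and exponentially tilted empirical likelihood estimators, whether or not the model is correctly specified. A single smooth function of $n^{-1/2}$ and finitely many moments approximates both the sampling and the bootstrap distribution. For symmetric tests this function is even in $n^{-1/2}$, and all the rates follow from Taylor's theorem. No assumption is strengthened. The argument also gives the $O(n^{-2})$ rate for the Wald test, which Lee anticipated but did not prove.

## 1 Introduction

This paper reproves Theorem 1 of Lee (2016), which bounds the size errors of bootstrap tests based on the empirical likelihood (EL), exponential tilting (ET), and exponentially tilted empirical likelihood (ETEL) estimators. Three questions guide the discussion: why the existing proof is long, what can be removed from it, and what the new proof borrows.

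First, Lee follows the program of Hall and Horowitz (1996) and Andrews (2002). His eight lemmas treat the sample and the bootstrap separately, approximate the statistics by smooth functions, derive Edgeworth expansions for them, and compare the coefficients. Many steps adapt proofs in those two papers and in Schennach (2007). The $O(n^{-2})$ rate rests on the Cornish–Fisher analysis of Hall (1988). I know of no other proof of the theorem. Recent work on higher-order coverage, such as He, Lam, and Yan (2026), also uses explicit Edgeworth and Cornish–Fisher expansions. The bootstrap couplings of Cattaneo, Masini, and Underwood (2026) avoid expansions, but their rates are too slow for the present purpose.

Second, most of this apparatus can be dropped. I expand the sample and bootstrap estimators around the same nonrandom point, so one argument covers both. The only distributional expansion is for a sum of iid vectors, and it is proved here by Taylor's theorem in one variable. The Edgeworth polynomials of the statistics, their cumulants, and Cornish–Fisher inversion never appear. The $O(n^{-2})$ rate comes from applying one lemma a second time. Apart from calculus and Fourier inversion, the proof uses three classical inequalities for sums, stated in the Appendix.

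Third, the individual devices have precedents. Fourier smoothing is as in Bhattacharya and Rao (1976), and the change of variables comes from Bhattacharya and Ghosh (1978) and Skovgaard (1981). Control of the empirical characteristic function goes back to Babu and Singh (1984), and Song (2018) applies one uniform expansion to both sampling and resampling. Absorbing the critical value into the statistic is used by Hall (1988) and Beran (1988). The role of parity in $n^{-2}$ errors is due to Hall (1988) and Barndorff-Nielsen and Hall (1988). Treating the scale as a smooth parameter is familiar from small-noise expansions (Watanabe, 1987). The consistency argument uses concavity as in Newey and McFadden (1994) and Schennach (2007). My contribution is to arrange these so that no coefficient has to be computed or compared.

Section 2 outlines the idea. Sections 3 and 4 define the statistics and the bootstrap, Section 5 states the theorem, and Section 6 concludes. Appendix A contains the complete proof.

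## 2 Asymptotic Refinement from Smoothness and Symmetry

Write $\varepsilon_n=n^{-1/2}$. The proof constructs a smooth function $F(z,\varepsilon,m)$, where $\varepsilon$ is a real variable of either sign and $m$ is a vector of moments. The distribution function of the statistic is close to $F(\cdot,\varepsilon_n,m_0)$, where $m_0$ holds the population moments. Its bootstrap counterpart is close to $F(\cdot,\varepsilon_n,\hat m)$, where $\hat m$ holds the sample moments.

Two properties of $F$ matter. Because the statistic is studentized, $F(z,0,m)$ does not depend on $m$. For symmetric tests, $F$ is even in $\varepsilon$. Hence replacing $m_0$ by $\hat m$ moves a quantile $\zeta(\varepsilon_n,m)$ of $F$ by $O(\varepsilon_n\|\hat m-m_0\|)$ in general, and by $O(\varepsilon_n^2\|\hat m-m_0\|)$ for symmetric tests. This gives the first two parts of the theorem.

For the last part, divide the statistic by $\zeta(\varepsilon_n,\hat m)$. The ratio is again a smooth function of sample means, so the acceptance probability is $\pi(\varepsilon_n)+O(\varepsilon_n^4)$ for a smooth even function $\pi$. We already know that this probability is $1-\alpha+o(\varepsilon_n^2)$. A smooth even function with that property equals $1-\alpha+O(\varepsilon^4)$.

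## 3 Estimators and Test Statistics

Let $g(\theta)=g(x,\theta)\in\mathbf R^{L_g}$ be a moment function, with $\theta\in\Theta\subset\mathbf R^{L_\theta}$. Let $G^{(j)}$ collect its $j$th derivatives in $\theta$, with $G^{(0)}=g$ and $G=\partial g/\partial\theta'$. For a probability measure $Q$, write $Qh=\int h\,dQ$. Put $\rho(\nu)=\log(1-\nu)$ for EL, with value $-\infty$ for $\nu\ge1$, and $\rho(\nu)=1-e^\nu$ for ET and ETEL. Let $\rho_j$ be the $j$th derivative of $\rho$.

### 3.1 The estimators

Let $\lambda_Q(\theta)$ be the maximizer of $Q\rho(\lambda'g(\theta))$ over $\lambda\in\mathbf R^{L_g}$. The estimator $\theta_Q$ minimizes over $\Theta$ the criterion

$$
Q\rho(\lambda_Q(\theta)'g(\theta))\quad\text{(EL, ET)},\qquad 
\log Qe^{\lambda_Q(\theta)'g(\theta)}-\lambda_Q(\theta)'Qg(\theta)\quad\text{(ETEL)}. \tag{3.1}
$$

For EL and ET, let $\beta=(\theta,\lambda)$ and $\beta_Q=(\theta_Q,\lambda_Q(\theta_Q))$. For ETEL, append to these the coordinates $(\kappa,\tau)$, with

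$$\tau_Q=Qe^{\lambda'g},\qquad \kappa_Q=-\tau_Q(Qe^{\lambda'g}gg')^{-1}Qg$$

evaluated at $(\theta_Q,\lambda_Q(\theta_Q))$. Define $\psi(x,\beta)$ in the two cases by

$$
\psi=\rho_1(\lambda'g)\begin{pmatrix}G'\lambda\\ g\end{pmatrix},\qquad
\psi=\begin{pmatrix}e^{\lambda'g}G'(\kappa+\lambda g'\kappa-\lambda)+\tau G'\lambda\\ (\tau-e^{\lambda'g})g+e^{\lambda'g}gg'\kappa\\ e^{\lambda'g}g\\ e^{\lambda'g}-\tau\end{pmatrix}.
$$

At an interior solution with a nonsingular inner Hessian, the first-order conditions read $Q\psi(\beta_Q)=0$. For ETEL, this follows on differentiating (3.1) with $\partial\lambda_Q/\partial\theta'=-(Qe^{\lambda'g}gg')^{-1}Qe^{\lambda'g}(G+g\lambda'G)$; see Schennach (2007, Lemma 9).

The population distribution gives $\lambda_0(\theta)$ and the pseudo-true value $\beta_0$, with $\lambda_0=\lambda_0(\theta_0)$. The empirical distribution $P_n$ of $X_1,\dots,X_n$ gives $\hat\beta$. It is not assumed that $Eg(\theta_0)=0$.

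### 3.2 Test statistics

Let $\Gamma=E\,\partial\psi(\beta_0)/\partial\beta'$ and $\Psi=E\psi(\beta_0)\psi(\beta_0)'$. Their sample versions $\hat\Gamma$ and $\hat\Psi$ use $P_n$ and $\hat\beta$. Let $\hat\Sigma_{MR}$ be the $\theta$-block of $\hat\Gamma^{-1}\hat\Psi\hat\Gamma'^{-1}$. For an $\mathbf R^l$-valued function $\eta(\theta)$, put

$$
H=\sqrt n\,\hat V^{-1/2}\{\eta(\hat\theta)-\eta(\theta_0)\},\qquad \hat V=\partial\eta(\hat\theta)\,\hat\Sigma_{MR}\,\partial\eta(\hat\theta)'.
$$

The $t$ statistic $T_{MR}$ for the $r$th coordinate is $H$ with $\eta(\theta)=\theta_r$. Under $\eta(\theta_0)=0$, the Wald statistic is $\mathcal W_{MR}=\|H\|^2$. Statistics are given arbitrary values where they are undefined.

## 4 The Bootstrap Procedure

Draw $n$ observations from $P_n$ with replacement. Let $P_n^*$ be their empirical distribution, and let $P^*$ denote probability given the sample. Compute $\hat\theta^*$ and $\hat V^*$ from $P_n^*$, and set

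$$H^*=\sqrt n\,\hat V^{*-1/2}\{\eta(\hat\theta^*)-\eta(\hat\theta)\}.$$

This defines $T^*_{MR}$ and $\mathcal W^*_{MR}$. For $\alpha\in(0,1)$, the critical value $z^*_{T,\alpha}$ is a minimizer of $|P^*(T^*_{MR}\le z)-(1-\alpha)|$. The values $z^*_{|T|,\alpha}$ and $z^*_{\mathcal W,\alpha}$ are defined in the same way.

## 5 Main Result

The assumptions are those of Lee (2016). Let $f(x,\beta)$ list the distinct entries of $\psi$ and its $\beta$-derivatives through order $d$, and of $\psi\psi'$ and its $\beta$-derivatives through order $d-1$. Pointwise conditions are imposed on the support of $X_1$.

**Assumption 1.** The observations are iid.

**Assumption 2.**

(a) $\Theta$ is compact and has $\theta_0$ in its interior. For each $\theta$, the maximizer $\lambda_0(\theta)$ is interior to a compact set $\Lambda(\theta)$ containing $0$.

(b) $\hat\theta$ minimizes the sample criterion, and $\theta_0$ is the only minimizer of the population criterion.

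(c) $g(x,\cdot)$ is Lipschitz on $\Theta$ with constant $C_g(x)$. Both $C_g$ and each $g(\theta)$ have moments of all orders.

(d) $\rho(\lambda'g(x,\theta))$ is Lipschitz on $\{(\theta,\lambda):\theta\in\Theta,\lambda\in\Lambda(\theta)\}$ with constant $C_\rho(x)$, and $EC_\rho^{q_1}<\infty$. For EL, $g$ is bounded and $1-\lambda'g(x,\theta)$ is bounded away from zero, uniformly over this set and over $x$.

**Assumption 3.**

(a) $\Gamma$ is nonsingular and $\Psi$ is positive definite.

(b) $g(x,\cdot)$ has $d+1$ derivatives on a neighborhood $N$ of $\theta_0$, where $d\ge4$.

(c) For $0\le j\le d+1$ and $\theta\in N$, $\|G^{(j)}(\theta)-G^{(j)}(\theta_0)\|\le C_G\|\theta-\theta_0\|$. The functions $C_G$ and $G^{(j)}(\theta_0)$ have moments of all orders.

(d) For $1\le j\le d+1$, $\theta\in N$, and $\lambda\in\Lambda(\theta)$,
$$|\rho_j(\lambda'g(\theta))-\rho_j(\lambda_0'g(\theta_0))|\le C_{\partial\rho}\|(\theta,\lambda)-(\theta_0,\lambda_0)\|,$$
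and $EC_{\partial\rho}^{q_2}<\infty$.

(e) $f(x,\beta_0)$ has a uniformly continuous derivative in $x$.

(f) $\eta$ is $d$ times continuously differentiable near $\theta_0$, and $\partial\eta(\theta_0)$ has rank $l$.

**Assumption 4.** $Y=f(X_1,\beta_0)$ satisfies Cramér's condition, $\limsup_{\|t\|\to\infty}|Ee^{it'Y}|<1$.

**Theorem 1.** *Let Assumptions 1–4 and the null hypothesis of the test hold, and let $\xi\in[0,1/2)$.*

*(a) If $q_1>4$ and $q_2>16/(1-2\xi)$, then both*
$$P(T_{MR}>z^*_{T,\alpha})\quad\text{and}\quad P(T_{MR}<z^*_{T,1-\alpha/2}\ \text{ or }\ T_{MR}>z^*_{T,\alpha/2})$$
*equal $\alpha+o(n^{-(1/2+\xi)})$.*

*(b) If $q_1>6$, $q_2>30/(1-2\xi)$, and $d\ge5$, then both*
$$P(|T_{MR}|>z^*_{|T|,\alpha})\quad\text{and}\quad P(\mathcal W_{MR}>z^*_{\mathcal W,\alpha})$$
*equal $\alpha+o(n^{-(1+\xi)})$.*

*(c) If $q_1>8$, $q_2>98$, and $d\ge6$, then both probabilities in (b) equal $\alpha+O(n^{-2})$.*

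**Remark 1.** Lee states (c) for the $t$ test only and for an unspecified large $q_2$. The equal-tailed test in (a) is the one defined in his Section 4; its two subscripts are interchanged in his display of the theorem.

**Remark 2.** The proof does not use Assumption 3(e). It uses $\Psi>0$ only to make the limit of $\hat V$ nonsingular. In Assumption 4, $Y$ may be any subvector of $f(X_1,\beta_0)$ of which the whole vector is almost surely an affine function. These relaxations matter because $f$ has a constant entry for ETEL, and $\psi(\beta_0)$ has zero entries under correct specification.

**Remark 3.** In (c), the critical value depends on sample moments of $Y$, and Assumption 4 does not give Cramér's condition for the enlarged vector. Instead of imposing a condition on that vector, such as the partial Cramér condition of Bai and Rao (1991), I smooth the added coordinates more heavily than the others. This costs $O(n^{-2})$.

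## 6 Conclusion

The refinements in Theorem 1 come from three properties of one approximating function: it is smooth, it is pivotal at $\varepsilon=0$, and it is even in $\varepsilon$ for symmetric tests. The particular estimator enters only through Lemmas 1 and 2 below.

## A Appendix: Lemmas and Proofs

### A.1 Conventions

Set $(a,s)=(1,4)$, $(3/2,5)$, and $(2,7)$ in parts (a), (b), and (c), and take $\xi=0$ in part (c). In every part,

$$q_1>4a,\qquad q_2>\frac{4as}{1-2\xi},\qquad d\ge2a+2,\qquad s\ge2a+2 .$$

Throughout, $n$ is large, $c$ and $C$ are positive nonrandom constants that may change between occurrences, and *smooth* means $C^\infty$. Put $\varepsilon_n=n^{-1/2}$ and $\ell_n=\varepsilon_n\log n$.

A statement holds *with high probability* (whp) if, outside a set of samples of probability $O(n^{-a})$, it fails with $P^*$-probability at most $Cn^{-a}$. By Markov's inequality, an unconditional failure probability of $O(n^{-2a})$ is enough. For a statement about the sample alone, whp means with probability $1-O(n^{-a})$. All $O$ and $o$ bounds in such statements are nonrandom. From now on, $Q$ stands for either $P_n$ or $P_n^*$.

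For iid real $U_i$ with mean zero, average $\bar U$, $p\ge2$, and $t>0$, I use three inequalities:

- Marcinkiewicz and Zygmund (1937): $E|\bar U|^p\le C_pn^{-p/2}E|U_1|^p$.
- Fuk and Nagaev (1971): $P(|\bar U|>t)\le C_pn^{1-p}t^{-p}E|U_1|^p+2\exp(-c_pnt^2/EU_1^2)$.
- Hoeffding (1963): if $U_1$ lies in an interval of length 2, then $P(|\bar U|>t)\le2\exp(-nt^2/2)$.

Applying the first to the sample, and conditionally to the resample, gives

$$E\|Qh-Eh\|^p\le Cn^{-p/2}E\|h\|^p. \tag{A.1}$$

In particular, $Q|h|\le C$ whp if $E|h|^{4a}<\infty$. The second gives, for iid vectors with $E\|U_1\|^s\le C$,

$$P(\|\bar U-EU_1\|>\ell_n)\le C\varepsilon_n^{s-2}. \tag{A.2}$$

Let $B=1+C_g+C_G+\sum_{j=0}^{d+1}\|G^{(j)}(\theta_0)\|$. Then $\|g\|\le CB$ on $\Theta$, and $\|G^{(j)}\|\le CB$ near $\theta_0$. Since $B$ has all moments, $\max_iB(X_i)\le n^\gamma$ whp for each $\gamma>0$. For $1\le j\le d+1$, $\lambda\in\Lambda(\theta)$, and $|u|\le c$,

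$$|\rho_j(\lambda'g(\theta)+u)|\le C(1+\|\lambda\|C_\rho),\qquad |\rho_j(\lambda_0'g(\theta_0)+u)|\le C(1+C_{\partial\rho}). \tag{A.3}$$

For EL the left sides are bounded. Otherwise $\rho_j(\nu)=\rho(\nu)-1=-e^\nu$, and (A.3) follows by comparison with $\lambda=0$ in Assumptions 2(d) and 3(d). Put

$$K_1=(1+C_\rho)B^3,\qquad K_2=(1+C_{\partial\rho})^2B^{b_0},$$

where $b_0$ is a large fixed power. By Hölder's inequality, these have all moments of order below $q_1$ and $q_2/2$, respectively. So $QK_1+QK_2\le C$ whp. Also $\|Y\|\le CK_2$.

Let $k=\dim Y$. Let $M(y)$ list $\|y\|^s$ and the monomials in $y$ of degrees $1,\dots,s-1$. A *moment vector* $m=EM(Y)$ determines the mean $\mu(m)$ and the covariance $\Sigma(m)$ polynomially. Write $m_0$ for the population value, $\mu_0=\mu(m_0)$, and $\hat m=P_nM(Y)$.

Choose $\xi_1\in(\xi,1/2)$ so that $p=2a/(1-2\xi_1)$ satisfies $ps<q_2/2$. Then (A.1) with this $p$, followed by (A.2) for the sample and the resample, shows that whp

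$$\|\hat m-m_0\|\le n^{-\xi_1},\qquad \|QY-\mu_0\|\le2\ell_n. \tag{A.4}$$

### A.2 Lemmas

The first two lemmas reduce both statistics to one smooth function of means.

**Lemma 1.** *We have $E\psi(\beta_0)=0$. For some $\sigma>0$, whp $Q\psi(\beta_Q)=0$ and $\|\beta_Q-\beta_0\|\le Cn^{-\sigma}$.*

*Proof.* I first show that $\lambda_0(\cdot)$ is continuous. The function $L(\theta,\lambda)=E\rho(\lambda'g(\theta))$ is concave in $\lambda$ and vanishes at $\lambda=0$. It is upper semicontinuous by Fatou's lemma, since $\rho(\nu)\le-\nu$. Let $\theta_j\to\theta$.

If $\lambda_0(\theta_j)$ diverged with limiting direction $v$, then $L(\theta,tv)\ge0$ for all $t>0$. Concavity and upper semicontinuity would then make $\lambda_0(\theta)+v$ a second maximizer. So $\lambda_0(\theta_j)$ is bounded. By (A.3) and dominated convergence, every limit point inherits the first-order condition $E\rho_1(\lambda'g)g=0$, and hence equals $\lambda_0(\theta)$.

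Uniqueness of the maximizer also rules out $v'g(\theta)=0$ almost surely for $v\neq0$. By compactness, $E\rho_2(\lambda_0(\theta)'g)gg'\le-cI$ on $\Theta$.

Next, let $h(x,\theta,\lambda)$ be a product of at most two entries of $g$ and $G$, possibly multiplied by one $\rho_j(\lambda'g)$ with $0\le j\le2$. If $G$ occurs, restrict $\theta$ to a small ball around $\theta_0$. I claim that for small $\sigma$, whp, uniformly in $\theta$ and $\|\lambda-\lambda_0(\theta)\|\le n^{-\sigma/2}$,

$$|Qh(\theta,\lambda)-Eh(\theta,\lambda_0(\theta))|\le C\{n^{-\sigma}+\|\lambda-\lambda_0(\theta)\|\}. \tag{A.5}$$

On the graph of $\lambda_0(\cdot)$, $h$ is bounded by $CK_1$ and is Lipschitz with constant $CK_1$. The graph has an $n^{-\sigma}$-net of $O(n^{(L_\theta+L_g)\sigma})$ points. Take $p\in(4a,q_1)$ in (A.1). The probability that $|Qh-Eh|>n^{-\sigma}$ somewhere on the net is $O(n^{(L_\theta+L_g+p)\sigma-p/2})$, which is $O(n^{-2a})$ for small $\sigma$. This proves (A.5) on the graph. Off the graph, $\max_iB(X_i)\le n^{\sigma/4}$ gives $(\lambda-\lambda_0(\theta))'g(X_i,\theta)=o(1)$. So (A.3) bounds $\partial h/\partial\lambda$ by $CK_1$, and (A.5) follows.

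By (A.5), the concave function $Q\rho(\lambda'g(\theta))$ has gradient $O(n^{-\sigma})$ at $\lambda_0(\theta)$, and Hessian at most $-cI$ on the ball of radius $n^{-\sigma/2}$ around that point. It therefore has a unique maximizer, and $\sup_\theta\|\lambda_Q(\theta)-\lambda_0(\theta)\|\le Cn^{-\sigma}$.

By (A.5) again, the criterion (3.1) is uniformly within $O(n^{-\sigma})$ of its population version, which is continuous and has the unique minimizer $\theta_0$. Hence $\theta_Q=\theta_0+o(1)$, and then $\beta_Q=\beta_0+o(1)$. The solution is interior, so $Q\psi(\beta_Q)=0$.

Finally, let $\bar\beta$ be $\beta_Q$ with its $\lambda$-coordinate replaced by $\lambda_0(\theta_Q)$. The entries of $\psi$ are combinations of the functions $h$ with coefficients polynomial in $\beta$. Thus (A.5) shows that $E\psi(\beta)$ is $O(n^{-\sigma})$ at $\beta=\bar\beta$. As $\beta\to\beta_0$ with $\lambda=\lambda_0(\theta)$, dominated convergence gives

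$$E\psi(\beta)=E\psi(\beta_0)+\Gamma(\beta-\beta_0)+o(\|\beta-\beta_0\|).$$

Therefore $E\psi(\beta_0)=0$ and $\|\bar\beta-\beta_0\|\le Cn^{-\sigma}$. ∎

**Lemma 2.** *There is a smooth function $A(x,m)$, defined for $x\in\mathbf R^k$ and $m$ near $m_0$, and uniformly Lipschitz in $x$, such that*

$$A(0,m)=0,\qquad \partial_xA(0,m)\,\Sigma(m)\,\partial_xA(0,m)'=I, \tag{A.6}$$

*and whp*

$$H=\sqrt nA(P_nY-\mu_0,m_0)+O(n^{-a}),\qquad H^*=\sqrt nA(P_n^*Y-P_nY,\hat m)+O(n^{-a}).$$

*Proof.* Write $b=\beta-\beta_0$. Let $\tilde\psi(y,b)$, $\tilde\Psi(y,b)$, and $\tilde\eta(b)$ be the Taylor polynomials at $b=0$ of $\psi$, $\psi\psi'$, and $\eta$, of degrees $d-1$, $d-2$, and $d-1$. The first two are affine in $y$, the value of $Y$.

For $\|b\|\le Cn^{-\sigma}$, whp $\lambda'g(X_i,\theta)-\lambda_0'g(X_i,\theta_0)=o(1)$ uniformly in $i$. By (A.3), the derivatives of $\psi$ and $\psi\psi'$ through order $d$ are then bounded by $CK_2$. Consequently $Q\psi=\tilde\psi(QY,b)+O(\|b\|^d)$, while $Q\,\partial\psi$ and $Q\psi\psi'$ are within $O(\|b\|^{d-1})$ of $\partial_b\tilde\psi(QY,b)$ and $\tilde\Psi(QY,b)$.

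Since $\tilde\psi(\mu_0,0)=0$ and $\partial_b\tilde\psi(\mu_0,0)=\Gamma$, the equation $\tilde\psi(y,b)=0$ has a smooth local solution $b(y)$ with $b(\mu_0)=0$. Moreover, $\|b-b(y)\|\le C\|\tilde\psi(y,b)\|$ near $(\mu_0,0)$. Lemma 1 gives $\|b_Q-b(QY)\|\le C\|b_Q\|^d$. With (A.4), this yields first $b_Q=O(\ell_n)$ and then $b_Q=b(QY)+O(\ell_n^d)$.

Evaluating at $b=b(y)$, define the smooth functions

$$u(y)=\tilde\eta,\qquad J(y)=\partial_b\tilde\eta\,(\partial_b\tilde\psi)^{-1},\qquad V(y)=J\tilde\Psi J'.$$

Then $V(\mu_0)$ is positive definite and $\eta(\theta_Q)=u(QY)+O(\ell_n^d)$. The variance estimator computed from $Q$ is $V(QY)+O(\ell_n^{d-1})$.

Write $\mu=\mu(m)$ and $\Omega(m)=\partial u(\mu)\Sigma(m)\partial u(\mu)'$. Implicit differentiation gives $\partial u(\mu)(y-\mu)=-J(\mu)\tilde\psi(y,b(\mu))$. The polynomials $\tilde\psi\tilde\psi'$ and $\tilde\Psi$ agree through degree $d-2$ in $b$, and their coefficients are $O(1+\|Y\|^2)$. Hence

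$$\Omega(m_0)=V(\mu_0),\qquad \Omega(\hat m)=V(P_nY)+O(\ell_n^{d-1}).$$

Now set

$$A(x,m)=\Omega(m)^{-1/2}V(\mu)^{1/2}\,V(\mu+x)^{-1/2}\{u(\mu+x)-u(\mu)\},$$

and multiply by a smooth cutoff in $x$ that equals one near $0$. This function satisfies (A.6). It approximates $H$ and $H^*$ with error $O(\sqrt n\,\ell_n^d)$, which is $O(n^{-a})$ because $d\ge2a+2$. ∎

The next two lemmas concern arbitrary iid vectors $Y_1,\dots,Y_n$ in $\mathbf R^k$, with average $\bar Y$ and characteristic function $\varphi$. Their moment vector $m$ lies in a small neighborhood of a fixed $m_0$ with $\Sigma(m_0)$ nonsingular.

Let $Z$ be an independent random vector whose density is proportional to the squared modulus of the Fourier transform of a smooth nonnegative bump supported in the ball of radius $1/2$. Then $Z$ has all moments, $P(\|Z\|\le1)>0$, and the characteristic function of $Z$ vanishes outside the unit ball.

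The smoothing is governed by a diagonal matrix $D$ with diagonal entries in $[n^{-2},1/c_1]$ such that

$$|\varphi(t)|\le1-c_1\quad\text{whenever }\|t\|\ge c_0\text{ and }\|Dt\|\le1. \tag{A.7}$$

Here $c_0$ is a small constant depending only on $m_0$, and $c_1>0$ is any fixed constant. The bounds below are uniform over such distributions and matrices.

**Lemma 3.** *There is a smooth function $p(w,\varepsilon,m)$ with the following properties.*

*(a) For $|\varepsilon|\le1$, $p$ and each of its partial derivatives are $O(e^{-c\|w\|^2})$. The function $p(\cdot,0,m)$ is the $N(0,\Sigma(m))$ density, and $p(-w,-\varepsilon,m)=p(w,\varepsilon,m)$.*

*(b) Under (A.7), the law of $W=\sqrt n(\bar Y-\mu(m))$ and the signed measure $p(w,\varepsilon_n,m)\,dw$, each convolved with the law of $\varepsilon_nDZ$, differ in total variation by at most $C\varepsilon_n^{s-2}\log^kn$.*

*Proof.* Let $\varphi_0$ be the characteristic function of $Y_1-\mu(m)$. For small $c_0$, $\log\varphi_0$ has bounded derivatives through order $s$ on $\|v\|\le c_0$, and its Hessian $\mathcal H$ satisfies $\operatorname{Re}t'\mathcal H(v)t\le-c\|t\|^2$ there. For $\|\varepsilon t\|\le c_0$, put

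$$\gamma(t,\varepsilon)=\exp\int_0^1(1-u)\,t'\mathcal H(u\varepsilon t)\,t\,du .$$

Then $\gamma(t,\varepsilon_n)=\varphi_0(\varepsilon_nt)^n=Ee^{it'W}$. The first $s-2$ derivatives of $\gamma$ in $\varepsilon$ are $O(e^{-c\|t\|^2})$. So the Taylor polynomial $\hat p$ of $\gamma$ at $\varepsilon=0$, of degree $s-3$, satisfies

$$|Ee^{it'W}-\hat p(t,\varepsilon_n,m)|\le C\varepsilon_n^{s-2}e^{-c\|t\|^2}\qquad(\|t\|\le c_0\sqrt n). \tag{A.8}$$

The coefficients of $\hat p$ involve only the derivatives of $\log\varphi_0$ at $0$ through order $s-1$. Thus $\hat p$ is $e^{-t'\Sigma(m)t/2}$ times a fixed real polynomial in $(it,\varepsilon,m)$, which equals one at $\varepsilon=0$. Like $\gamma$, it is unchanged by $(t,\varepsilon)\mapsto(-t,-\varepsilon)$. Its inverse Fourier transform $p$ satisfies (a).

The Fourier transform of the difference in (b) vanishes unless $\|\varepsilon_nDt\|\le1$, and this region has volume polynomial in $n$. Use (A.8) on $\|t\|\le c_0\sqrt n$. On the rest of the region, both $Ee^{it'W}$ and $\hat p$ are $O(e^{-cn})$, the former by (A.7). By Fourier inversion, the difference has a density bounded by $C\varepsilon_n^{s-2}$.

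Its variation on the ball of radius $2\log n$ is therefore at most $C\varepsilon_n^{s-2}\log^kn$. Outside this ball, its variation is at most

$$P(\|W\|>\log n)+\int_{\|w\|>\log n}|p|\,dw+C\,P(\|\varepsilon_nDZ\|>\log n).$$

This is $O(\varepsilon_n^{s-2})$ by (A.2), part (a), and Markov's inequality. ∎

For $h\in\mathbf R^l$, let $\langle h\rangle$ denote either $h$ itself, with $l=1$ (the *signed case*), or $\|h\|$ (the *norm case*).

**Lemma 4.** *Let $A(x,\omega)\in\mathbf R^l$ be smooth for $x\in\mathbf R^k$ and $\omega$ near $\omega_0$. Suppose that $A(0,\omega)=0$ and that $\partial_xA(0,\omega_0)$ has rank $l$. There is a function $F(z,\varepsilon,m,\omega)$, defined for $|\varepsilon|\le1$ and $(m,\omega)$ near $(m_0,\omega_0)$, with the following properties.*

*(a) $F$ is smooth (for $z>0$ in the norm case) and uniformly Lipschitz in $z$ and in $\varepsilon$. At $\varepsilon=0$ it is the distribution function of $\langle\partial_xA(0,\omega)U\rangle$, where $U\sim N(0,\Sigma(m))$. In the norm case it is even in $\varepsilon$.*

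*(b) Suppose that (A.7) holds and that $R(x)=\langle\sqrt nA(x,\omega)\rangle$ satisfies*

$$|\arctan R(x+Dv/n)-\arctan R(x)|\le\delta\|v\|\quad\text{for all }x,v. \tag{A.9}$$

*Then*

$$\sup_z\big|P\{R(\bar Y-\mu(m))\le z\}-F(z,\varepsilon_n,m,\omega)\big|\le C(\varepsilon_n^{s-2}\log^kn+\delta).$$

*Proof.* Append $k-l$ linear coordinates to $A$ so that the resulting map of $x$ has an invertible derivative at $(0,\omega_0)$. It has a smooth local inverse $\Xi(v,\omega)$, defined on a fixed ball around $v=0$, with $\Xi(0,\omega)=0$ and $\|\Xi(v,\omega)\|\ge c\|v\|$. Let $\chi$ be a smooth cutoff supported in this ball and equal to one near $0$. For $u=(u_1,u_2)\in\mathbf R^l\times\mathbf R^{k-l}$, put

$$w(u,\varepsilon)=\frac{\Xi(\varepsilon u,\omega)}{\varepsilon}=\int_0^1\partial_v\Xi(t\varepsilon u,\omega)\,u\,dt,$$

$$\phi(u,\varepsilon,m,\omega)=\chi(\varepsilon u)\,|\det\partial_v\Xi(\varepsilon u,\omega)|\;p(w(u,\varepsilon),\varepsilon,m),\qquad F=\int_{\langle u_1\rangle\le z}\phi\,du .$$

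On the support of $\chi(\varepsilon u)$, the integral formula shows that $w$ is smooth through $\varepsilon=0$, with derivatives of polynomial growth in $u$. Also $\|w\|\ge c\|u\|$ there. Hence $\phi$ is smooth, and it and each of its derivatives are $O(e^{-c\|u\|^2})$. It is unchanged by $(u,\varepsilon)\mapsto(-u,-\varepsilon)$, and at $\varepsilon=0$ it is the density of $\partial_v\Xi(0,\omega)^{-1}U$.

These facts give (a). For smoothness in $z$, translate $u_1$ by $z$ in the signed case and rescale it by $z$ in the norm case.

For (b), write $\Delta=\varepsilon_n^{s-2}\log^kn+\delta$ and $S(w)=\arctan R(\varepsilon_nw)$. Let $\nu$ be the image of $\phi(u,\varepsilon_n,m,\omega)\,du$ under $u\mapsto w(u,\varepsilon_n)$. By change of variables, the density of $\nu$ equals $p$ on $\|w\|\le c\sqrt n$ and is bounded by $|p|$ elsewhere. So $\nu$ may replace $p\,dw$ in Lemma 3(b). Since $S(w(u,\varepsilon_n))=\arctan\langle u_1\rangle$ and $\phi$ has Gaussian decay,

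$$\nu(S\le\arctan z)=F(z,\varepsilon_n,m,\omega),\qquad |\nu|(|S-y|\le t)\le Ct\quad\text{for all }y\text{ and }t\ge0. \tag{A.10}$$

Let $\tilde W=W+\varepsilon_nDZ$. By (A.9), adding $\varepsilon_nDZ$ changes $S$ by at most $\delta\|Z\|$. Lemma 3(b) and (A.10) therefore give, uniformly in $y$,

$$P(S(\tilde W)\le y)=\nu(S\le y)+O(\Delta).$$

It remains to remove $Z$. By independence, the last display, and (A.10),

$$P(\|Z\|\le1)\,P(|S(W)-y|\le t)\le P(|S(\tilde W)-y|\le t+\delta)\le C(t+\Delta).$$

Conditioning on $Z$ and taking $t=\delta\|Z\|$ now gives

$$|P(S(W)\le y)-P(S(\tilde W)\le y)|\le P(|S(W)-y|\le\delta\|Z\|)\le C\Delta .\qquad∎$$

### A.3 Proof of Theorem 1

Use the signed case for part (a) and the norm case for parts (b) and (c). Let $z^*$ be the bootstrap critical value for $\langle H\rangle$. For the Wald test, this is the square root of $z^*_{\mathcal W,\alpha}$. Put $\Delta_n=\varepsilon_n^{s-2}\log^kn+n^{-a}$.

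*Step 1: one approximation for both distributions.* If $|Ee^{it'Y}|=1$ at some $t\ne0$, then the same holds at all integer multiples of $t$. Assumption 4 therefore implies that $\Sigma(m_0)$ is nonsingular and that

$$\sup_{\|t\|\ge c}|Ee^{it'Y}|<1\quad\text{for every }c>0. \tag{A.11}$$

By (A.4), whp both $Ee^{it'Y}$ and $P_ne^{it'Y}$ are Lipschitz in $t$ with constant $C$. Hoeffding's inequality on a grid of $O(n^{2k})$ points shows that whp they differ by less than any fixed positive number throughout $\|t\|\le n^2$. Thus (A.7) holds with $D=n^{-2}I$ for the population distribution of $Y$, and whp for its empirical distribution.

Apply Lemma 4 to the function $A$ of Lemma 2, with $\omega=m$ and $\delta=Cn^{-5/2}$. Abbreviate $F(z,\varepsilon,m,m)$ to $F(z,\varepsilon,m)$. Since $F$ is Lipschitz in $z$, the remainders in Lemma 2 contribute $O(n^{-a})$. Hence

$$\sup_z|P(\langle H\rangle\le z)-F(z,\varepsilon_n,m_0)|\le C\Delta_n, \tag{A.12}$$

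and whp

$$\sup_z|P^*(\langle H^*\rangle\le z)-F(z,\varepsilon_n,\hat m)|\le C\Delta_n. \tag{A.13}$$

*Step 2: the critical value.* By (A.6), $F(\cdot,0,m)$ is the distribution function $F_0$ of $\langle N(0,I)\rangle$ for every $m$. Let $z_0$ be its $1-\alpha$ quantile. The implicit function theorem gives a smooth $\zeta(\varepsilon,m)$ near $(0,m_0)$ with

$$F(\zeta(\varepsilon,m),\varepsilon,m)=1-\alpha,\qquad \zeta(0,m)=z_0.$$

In the norm case, $\zeta$ is even in $\varepsilon$ by local uniqueness. Taylor's theorem then gives

$$\|\partial_m\zeta(\varepsilon,m)\|\le C|\varepsilon|^j, \tag{A.14}$$

with $j=1$ in the signed case and $j=2$ in the norm case.

Compare the minimizer $z^*$ with the candidate $\zeta(\varepsilon_n,\hat m)$. Using (A.13) twice gives $F(z^*,\varepsilon_n,\hat m)=1-\alpha+O(\Delta_n)$. Since $F=F_0+O(\varepsilon_n)$ uniformly in $z$, we have $z^*=z_0+o(1)$. Near $z_0$, $\partial_zF\ge c$. Therefore, whp,

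$$z^*=\zeta(\varepsilon_n,\hat m)+O(\Delta_n). \tag{A.15}$$

*Step 3: parts (a) and (b).* By (A.4), (A.14), and (A.15), whp $z^*$ lies within $C(\varepsilon_n^jn^{-\xi_1}+\Delta_n)$ of the nonrandom number $\zeta(\varepsilon_n,m_0)$. So (A.12) gives

$$P(\langle H\rangle\le z^*)=1-\alpha+O(\varepsilon_n^jn^{-\xi_1}+\Delta_n), \tag{A.16}$$

and the same holds with strict inequality. In parts (a) and (b), $\Delta_n=O(\varepsilon_n^{j+1}\log^kn)$, so the error is $o(n^{-(j/2+\xi)})$. For the equal-tailed test, apply (A.16) at levels $\alpha/2$ and $1-\alpha/2$. The two rejection regions are disjoint whp.

*Step 4: part (c).* Now $\Delta_n=O(n^{-2})$. Enlarge $Y$ to $\tilde Y=(Y,Y^\circ)$ by adding a maximal set of entries of $M(Y)$ that keeps the covariance matrix nonsingular. Then, for a fixed matrix $L$, almost surely

$$\hat m=m_0+L\bar x,\qquad \bar x=P_n\tilde Y-E\tilde Y.$$

Since $q_2>98$, we have $E\|Y\|^{49}<\infty$, and hence $E\|\tilde Y\|^7<\infty$.

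Extend $\zeta$ to all $m$ by multiplying $\zeta-z_0$ by a smooth cutoff equal to one near $m_0$. For small $|\varepsilon|$, the extension is even in $\varepsilon$, is at least $z_0/2$, and satisfies (A.14) for all $m$. For $x=(x_1,x_2)$, partitioned like $\tilde Y$, and real $\omega$ near $0$, define

$$\tilde A(x,\omega)=\frac{A(x_1,m_0)}{\zeta(\omega,m_0+Lx)},\qquad R(x)=\sqrt n\,\|\tilde A(x,\varepsilon_n)\|=\sqrt n\,\|\tilde A(x,-\varepsilon_n)\|.$$

By Lemma 2 and (A.15), whp the event $\{\|H\|\le z^*\}$ lies between the two events $\{R(\bar x)\le1\pm Cn^{-2}\}$.

Apply Lemma 4 to $\tilde Y$ and $\tilde A$, with $D=\operatorname{diag}(n^{-2}I,\;c_1^{-1}I)$. Its two conditions are checked as follows.

- Let $c_1\le c_0/2$. If $\|t\|\ge c_0$ and $\|Dt\|\le1$, then $\|t_2\|\le c_1$ and $\|t_1\|\ge c_0/2$. Thus $|Ee^{it'\tilde Y}|\le|Ee^{it_1'Y}|+c_1E\|Y^\circ\|$. By (A.11), condition (A.7) holds for small $c_1$.
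- Adding $Dv/n$ to $x$ changes $\sqrt n\|A(x_1,m_0)\|$ by at most $Cn^{-5/2}\|v\|$. By (A.14), it changes the denominator by at most $Cn^{-2}\|v\|$. The map $(y,\zeta)\mapsto\arctan(y/\zeta)$ is Lipschitz on $\zeta\ge z_0/2$. So (A.9) holds with $\delta=Cn^{-2}$.

Let $\tilde F(z,\varepsilon,\omega)$ be the resulting function, evaluated at the population moments of $\tilde Y$. Since $s=7$, the error in Lemma 4(b) is $O(n^{-2})$, for both $\omega=\varepsilon_n$ and $\omega=-\varepsilon_n$. Averaging the two approximations gives

$$P(\|H\|\le z^*)=\pi(\varepsilon_n)+O(n^{-2}),\qquad \pi(\varepsilon)=\tfrac12\{\tilde F(1,\varepsilon,\varepsilon)+\tilde F(1,\varepsilon,-\varepsilon)\}.$$

By Lemma 4(a), $\pi$ is smooth and even, so

$$\pi(\varepsilon)=\pi(0)+\tfrac12\pi''(0)\varepsilon^2+O(\varepsilon^4).$$

By (A.16), $\pi(\varepsilon_n)=1-\alpha+o(\varepsilon_n^2)$. Hence $\pi(0)=1-\alpha$ and $\pi''(0)=0$, and therefore $P(\|H\|\le z^*)=1-\alpha+O(n^{-2})$. ∎
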